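# An exact transformation from the MAP problem on belief networks to cost-based abduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Abdelbar's linear-time transformation from the maximum a posteriori (MAP) problem to cost-based abduction requires all proofs above a cost threshold to be discarded. These can be all but an exponentially small fraction of the irredundant proofs. We give a transformation under which every proof yields a network assignment, and the irredundant proofs correspond one-to-one to the assignments, in order of probability. For networks given by tables it runs in time linear in the length of the input. It extends, in polynomial time, to networks whose local log-probabilities are computed by circuits. For positive networks, the cost of an irredundant proof is the negative log-probability of its assignment plus a constant. On parity tables with an even number k ≥ 26 of parents, we prove unconditionally that our constant is the smallest possible among local transformations of polynomial size that have this one-to-one property.

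## 1. Introduction

A cost-based abduction system [6] is a tuple (H, R, c, G). Here H is a set of hypotheses, R is a set of rules h₁ ∧ ⋯ ∧ h_r → h, the function c : H → [0, ∞] gives assumability costs, and G ⊆ H is the goal set. A hypothesis of finite cost is *assumable*. We identify a *proof* with a set of assumable hypotheses from which the rules derive all of G. Its cost is the sum of the costs of its members. It is *irredundant* if no proper subset is a proof. Low-cost proofs have been sought by best-first search [6] and by integer programming [16].

A belief network B [12] consists of a directed acyclic graph on a set V of variables with finite domains D(v), and a distribution for each v conditional on its parents π(v). A full assignment A has probability

$$P(A)=\prod_{v\in V}P(v\mid \pi(v)).$$

Given evidence 𝓔 with P(𝓔) > 0, the MAP problem asks for the most probable full assignment extending 𝓔. The network is *positive* if none of its conditional probabilities is zero.

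The difficulty in translating the second problem into the first is that rules cannot forbid a variable from taking two values. Charniak and Shimony [6] avoid this by extending the formalism with negation, and Poole [13] by making hypotheses mutually exclusive. Abdelbar [1, Theorem 6] gave a linear-time transformation into cost-based abduction itself. He adds a large constant to each cost, so that proofs giving a variable two values are expensive, and he modifies the search algorithm to discard expensive proofs.

The modified algorithm may discard everything it finds. Consider a positive network with a binary root, n binary children and no evidence. An irredundant proof in the system of [1] consists of one table line for each child, together with the root lines that these require. There are 4ⁿ such proofs, and only 2ⁿ⁺¹ of them give the root a single value.

We call a transformation *exact* if its irredundant proofs are in bijection with the assignments and have the right costs up to an additive *offset* (Definition 2). The closest earlier construction known to us is the reduction of MAP to maximum weight independent set by Sanghavi, Shah and Willsky [15], which joins conflicting table lines by edges. Passing to vertex covers turns it into an exact transformation. However, it needs explicit tables, its size can be quadratic, and its offset grows with the number of lines in a table.

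In this paper we prove the following.

- For networks given by tables there is an exact transformation that runs in linear time (Theorem 7). Zero probabilities are allowed.
- Let Δ be the sum of the ranges of the local log-probabilities, and let k be the largest number of bits needed to encode a node and its parents. For positive networks our offset is at most kΔ. The corresponding constant in [1] is at least |V|Δ.
- Exactness is still possible, in polynomial time, when circuits replace the tables. This also determines which classes of partial MAP problems can be represented by cost-based abduction with their whole ranking preserved (Corollary 8).
- For even k ≥ 26, no local exact transformation of polynomial size has offset below (k − 1)Δ on parity networks, and ours attains this value (Theorem 11). For nonlocal transformations we prove only that a much smaller offset would speed up circuit satisfiability (Theorem 12).

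The construction writes each local negative log-probability as an increasing linear function plus a decreasing function. Decompositions of this type are familiar in monotonic optimization [18]. For circuits we also use Berkowitz's observation that negation can be simulated monotonically on inputs of known Hamming weight [4], and the backward pass through a sorting network of Beals, Nishino and Tanaka [3].

## 2. Algorithm

This section describes the transformation, and Section 3 analyzes it. Logarithms are to base 2.

**Notation.** Substitute the evidence into all local distributions, and do the same for variables with only one value. For every remaining variable u, let ℓ_u = ⌈log |D(u)|⌉. Encode the values of u by the |D(u)| *largest* ℓ_u-bit strings, which we call *valid*. Changing a bit from 0 to 1 preserves validity.

The assignments extending 𝓔 now form a set X of bit strings. Let I_v be the set of bit positions belonging to v and its parents, and put k_v = |I_v|. Let x_v be the restriction of x ∈ X to I_v, and let X_v be the set of these restrictions. We write |y| for the number of ones in y, write ≤ for the bitwise order, and write **0** and **1** for the constant strings.

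**Notation.** Write the local distribution of v as $p_v2^{-e_v(y)}$ for y ∈ X_v. We call e_v the *local energy*. It may be given in either of two forms.

- At a *table node* all probabilities are listed, and p_v is the largest of them. We put Δ_v = max e_v.
- At a *circuit node* we are given p_v > 0, weights θ₁, …, θ_b ∈ [0, ∞], and a circuit with s_v gates (binary ∧, binary ∨, and ¬) and b = b_v ≥ 1 outputs f₁, …, f_b. Here e_v(y) is the sum of the θ_j with f_j(y) = 1. We put Δ_v = Σθ_j.

For example, the f_j may be the binary digits of a negative log-probability. A node with k_v = 0 is treated as a table with one line.

To handle zero probabilities, first compute each Δ_v from the finite energies or weights only, and let Λ be one more than the sum of these numbers. Replace every infinite energy or weight by Λ, and then recompute the Δ_v. Thus 0 ≤ e_v ≤ Δ_v < ∞. Put

$$\Phi(x)=\sum_v e_v(x_v),\qquad \Delta=\sum_v\Delta_v,\qquad p=\prod_v p_v .$$

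Then

$$\Phi(x)=\log\frac{p}{P(x)}<\Lambda\ \text{ if }P(x)>0,\qquad \Phi(x)\ge\Lambda\ \text{ if }P(x)=0. \tag{1}$$

Every hypothesis below has cost ∞ unless another cost is stated. A *fact* is the consequent of a rule with no antecedents. Such rules can be avoided by using as their antecedent one extra goal of cost zero.

**Algorithm 1.**

*Input:* a belief network B and evidence 𝓔.

*Output:* a cost-based abduction system (H, R, c, G).

*Procedure:*

(i) For each bit position i, create hypotheses a_i and ā_i with

$$c(a_i)=\sum_{v:\,i\in I_v}\Delta_v,\qquad c(\bar a_i)=0. \tag{2}$$

Create a goal g_i with rules a_i → g_i and ā_i → g_i. No other rule mentions ā_i.

(ii) For each remaining variable u and each ℓ_u-bit string t, create a hypothesis $h_{u,t}$.

- Make $h_{u,\mathbf 0}$ a fact.
- For t ≠ **0**, let i be the position of the first one in t, and let t′ be t with that bit cleared. Add the rule $h_{u,t'}\wedge a_i\to h_{u,t}$.
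- Create a goal g_u, with a rule $h_{u,t}\to g_u$ for every valid t.

(iii) For each table node v, put

$$F_v(y)=\Delta_v|y|-e_v(y).$$

List X_v as y₁, …, y_m in nondecreasing order of F_v, breaking ties lexicographically.

- For 1 ≤ j ≤ m, create $r_{v,j}$. Add a rule deriving it from the conjunction of the $h_{u,t}$ such that y_j gives u the code t.
- For 1 ≤ j < m, add the rule $r_{v,j+1}\to r_{v,j}$.
- For 2 ≤ j ≤ m, create $z_{v,j}$ with cost $F_v(y_j)-F_v(y_{j-1})$. Create a goal $g_{v,j}$ with rules $r_{v,j}\to g_{v,j}$ and $z_{v,j}\to g_{v,j}$.

(iv) For each circuit node v, write k = k_v and do the following. All hypotheses created in this step are private to v.

(a) For 1 ≤ j ≤ b and 0 ≤ t ≤ k, create $z_{j,t}$ with cost θ_j.

(b) Take a sorting network on the bits in I_v, with outputs τ₁ ≥ ⋯ ≥ τ_k. Give each wire ω two hypotheses ω¹ and ω⁰, where ω¹ is a_i if ω is the input wire for bit i. For a comparator with inputs α, β and outputs γ = α ∨ β and δ = α ∧ β, add the rules

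$$\alpha^1\to\gamma^1,\qquad \beta^1\to\gamma^1,\qquad \alpha^1\wedge\beta^1\to\delta^1, \tag{3}$$

$$\gamma^0\to\alpha^0,\qquad \delta^0\wedge\beta^1\to\alpha^0,\qquad \gamma^0\to\beta^0,\qquad \delta^0\wedge\alpha^1\to\beta^0. \tag{4}$$

(c) Create facts $\tau_0^1$ and $\tau_{k+1}^0$, and a hypothesis $\tau_{k+1}^1$ that no rule derives. For 1 ≤ t ≤ k, add

$$\tau^0_{t+1}\wedge z_{1,t}\wedge\dots\wedge z_{b,t}\to\tau^0_t. \tag{5}$$

(d) Attach the circuit of v to the *input* wires of the sorting network, and give each gate γ two hypotheses γ¹ and γ⁰. For γ = α ∧ β, add α¹ ∧ β¹ → γ¹, α⁰ → γ⁰ and β⁰ → γ⁰. For γ = α ∨ β, add the same rules with the superscripts exchanged. For γ = ¬α, add α⁰ → γ¹ and α¹ → γ⁰. For a constant, make the hypothesis of its value a fact.

(e) For 1 ≤ j ≤ b and 0 ≤ t ≤ k, create a goal $g_{j,t}$ with rules

$$z_{j,t}\to g_{j,t},\qquad \tau^1_{t+1}\to g_{j,t},\qquad \tau^1_t\wedge f_j^0\to g_{j,t}. \tag{6}$$

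All costs are nonnegative, and the rules are acyclic.

## 3. Analysis

**Definition 2.** A system is *exact* for (B, 𝓔), with *offset* K, if there is a bijection x ↦ S_x from X onto its irredundant proofs such that

$$c(S_x)=K+\Phi(x)\qquad\text{for all }x\in X.$$

A transformation is exact if all the systems it produces are exact. For a set S of assumable hypotheses of Algorithm 1, the string x(S) *induced* by S has a one in position i exactly when a_i ∈ S.

The next two lemmas show that, once the induced string is fixed, each node has a unique minimal set of further assumptions that proves its goals.

**Lemma 3.** *Let v be a table node, and put K_v = k_vΔ_v − e_v(**1**). For each y ∈ X_v there is a set Z_v(y) of assumable hypotheses private to v such that*

$$c(Z_v(y))=K_v+e_v(y)-\Delta_v|y| \tag{7}$$

*and the following holds. Whenever x = x(S) lies in X, the goals created for v in step (iii) are all derivable from S if and only if Z_v(x_v) ⊆ S.*

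**Proof.** Let y ≤ y′ be distinct members of X_v. Then

$$F_v(y')-F_v(y)\ge\Delta_v-e_v(y')+e_v(y)\ge0,$$

and y precedes y′ lexicographically. So y is listed before y′. In particular y_m = **1**.

Define $Z_v(y_q)=\{z_{v,j}:j>q\}$. Its cost telescopes to F_v(**1**) − F_v(y_q), which is (7).

Now let x_v = y_q. By induction on |t|, the hypothesis $h_{u,t}$ is derivable exactly when t is bitwise at most the code that x gives to u. Hence $r_{v,j}$ is derivable exactly when $y_{j'}\le y_q$ for some j′ ≥ j. If j ≤ q, we may take j′ = q. If j > q, no such j′ exists, by the first paragraph. So the goals $g_{v,j}$ with j ≤ q are derivable, and a goal with j > q is derivable exactly when $z_{v,j}\in S$. □

**Lemma 4.** *Lemma 3 also holds for a circuit node v and its goals from step (iv), with K_v = k_vΔ_v.*

**Proof.** Define

$$Z_v(y)=\{z_{j,t}:t>|y|\}\cup\{z_{j,|y|}:f_j(y)=1\}.$$

Its cost is (k_v − |y|)Δ_v + e_v(y), which is (7).

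Let w = |x_v|. By (3), for every wire ω of the sorting network, ω¹ is derivable exactly when ω carries 1 on input x_v. Thus, for 0 ≤ t ≤ k_v + 1, the hypothesis $\tau_t^1$ is derivable exactly when t ≤ w.

By (6), all goals with t < w are derivable, and a goal $g_{j,t}$ with t > w is derivable exactly when $z_{j,t}\in S$. We may therefore assume that S contains every $z_{j,t}$ with t > w, since otherwise both sides of the claimed equivalence fail. It remains to consider t = w.

If S contains $z_{j,w}$ for every j, then all the goals are derivable and Z_v(x_v) ⊆ S.

Suppose instead that S omits some $z_{j,w}$. By (5), for 1 ≤ t ≤ k_v, the hypothesis $\tau_t^0$ is then derivable exactly when t > w, that is, exactly when τ_t carries 0. At every comparator,

$$\neg\alpha=\neg\gamma\vee(\neg\delta\wedge\beta),\qquad \neg\beta=\neg\gamma\vee(\neg\delta\wedge\alpha).$$

Each wire other than an output enters exactly one comparator. Backward induction using (4) therefore shows that, for every wire, ω⁰ is derivable exactly when ω carries 0.

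Both hypotheses of each input wire are thus correct. By induction along the circuit, $f_j^0$ is derivable exactly when f_j(x_v) = 0. Consequently $g_{j,w}$ is derivable exactly when $z_{j,w}\in S$ or f_j(x_v) = 0. This holds for every j exactly when Z_v(x_v) ⊆ S. □

**Lemma 5.** *For x ∈ X, let*

$$S_x=\{a_i:x_i=1\}\cup\{\bar a_i:x_i=0\}\cup\bigcup_vZ_v(x_v).$$

*A set S of assumable hypotheses is a proof if and only if x(S) ∈ X and $S_{x(S)}\subseteq S$. The system is exact, with offset*

$$K=\sum_vK_v\le\sum_vk_v\Delta_v. \tag{8}$$

**Proof.** Put x = x(S). The goals of step (i) are derivable exactly when S contains ā_i for every i with x_i = 0. The goal g_u is derivable exactly when the string that x gives to u lies above a valid string. Valid strings are closed upwards, so the goals of step (ii) are derivable exactly when x ∈ X. Lemmas 3 and 4 deal with the remaining goals. This proves the first assertion.

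Since x(S_x) = x, each S_x is a proof, and every proof contains one of these sets. If x ≠ x′, then S_x contains a hypothesis a_i or ā_i that $S_{x'}$ lacks. The sets S_x are therefore distinct, and they are precisely the irredundant proofs. Finally, (2) and (7) give

$$c(S_x)=\sum_v\bigl(\Delta_v|x_v|+c(Z_v(x_v))\bigr)=K+\Phi(x).\qquad\square$$

Let |B| be the length of the input. It lists the domains, and each table line spells out its values in binary. As in [1], an operation on numbers has unit cost. The size of a system is its number of hypotheses plus the total length of its rules.

**Lemma 6.** *The running time of Algorithm 1, and the size of its output, are*

$$O\Bigl(|B|+\sum_{\text{circuit nodes }v}\bigl(s_v+k_v(b_v+\log k_v)\bigr)\Bigr). \tag{9}$$

**Proof.** Computing the energies and carrying out step (i) take O(|B| + Σk_v) operations. Step (ii) takes O(|D(u)|) operations for u, since $2^{\ell_u}<2|D(u)|$.

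A table with m lines occupies at least mk_v symbols, and log m ≤ k_v. A lexicographic radix sort followed by a stable merge sort on F_v takes O(m(k_v + 1)) operations. Writing the rules of step (iii) takes no longer.

A sorting network with O(k log k) comparators exists [2] and can be generated in O(k log k) time [8]. Step (iv) spends constant time on each wire, each gate and each pair (j, t). □

*Remark.* If a value counts as a single symbol however large its domain, the sort may cost an extra logarithmic factor. It can be avoided. In (2) and in F_v, replace |y| by the linear function of the bits that equals, up to an additive constant, the mixed-radix index of y in X_v. The lexicographic order is then already sorted, and Lemmas 3 and 5 hold by the same arguments. This variant is exact and takes linear time under that measure too, but the bound on K_v becomes 2|X_v|Δ_v.

**Theorem 7.** *Algorithm 1 runs in linear time on networks given by tables, and in time (9) in general. Its output has the following properties.*

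(a) *Every proof S induces an assignment x(S) extending 𝓔, and Φ(x(S)) ≤ c(S) − K. Equality holds if S is irredundant. The offset K satisfies (8).*

(b) *Listing the irredundant proofs by nondecreasing cost lists every assignment extending 𝓔 exactly once, by nonincreasing posterior probability.*

(c) *Suppose B is positive. If the cost of a proof S exceeds the least cost by at most η, then*

$$P(x(S)\mid\mathcal E)\ge2^{-\eta}\max_xP(x\mid\mathcal E).$$

*For a proof within a factor 1 + ε of the least cost, one may take η = ε(k + 1)Δ, where k = max k_v.*

*Thus any heuristic for cost-based abduction can be applied to the MAP problem unmodified, and none of the proofs it returns is discarded.*

**Proof.** The time bound is Lemma 6. Part (a) follows from Lemma 5 because costs are nonnegative. Part (b) follows from Lemma 5 and (1). For (c), the least cost is K + min Φ, so (a) gives Φ(x(S)) ≤ min Φ + η, and (1) applies. The last claim follows from K + min Φ ≤ (k + 1)Δ. □

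Assignments of probability zero come last in (b). No polynomial-time transformation can make a proof exist only when some assignment has positive probability, unless P = NP. Indeed, forward chaining decides whether a proof exists, whereas deciding whether P(𝓔) > 0 is NP-hard [7].

In the *partial* MAP problem, only the variables in a set M are assigned, and the other unobserved variables are summed out. Call a class of such instances *representable* if one can construct, in polynomial time, a system with rational costs and with the following property. Its irredundant proofs S_x are in bijection with the assignments x to M, the bijection is computable in polynomial time in both directions, and

$$c(S_x)<c(S_{x'})\iff P(x\mid\mathcal E)>P(x'\mid\mathcal E).$$

**Corollary 8.** *A class of partial MAP instances is representable if and only if there is a nonnegative integer score σ(x), computable in polynomial time from the instance and x, such that σ(x) < σ(x′) exactly when P(x | 𝓔) > P(x′ | 𝓔). In particular, partial MAP with rational tables is representable on polytrees and on networks of bounded treewidth.*

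**Proof.** Given a representation, let σ(x) be c(S_x) times the product of the denominators of the finite costs.

Conversely, unroll the computation of σ into a circuit of polynomial size, and weight its output bits by their place values. Lemmas 4–6 use only the energy functions, and not the fact that they come from a network. Apply steps (i), (ii) and (iv) to the variables in M and this one circuit. Then c(S_x) = K + σ(x), and both x ↦ S_x and S ↦ x(S) take polynomial time.

For the two classes named, variable elimination computes P(x, 𝓔) exactly in polynomial time. Take σ(x) = L(1 − P(x, 𝓔)), where L is the product of all denominators in the tables. □

Partial MAP is already NP-hard on polytrees [11].

We next ask whether the offset, which governs the last bound in Theorem 7(c), can be reduced. The following definition describes transformations that replace each table by its own gadget.

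**Definition 9.** An exact transformation is *local* if it associates with each energy table e a fixed family 𝒲(e) of sets of lines, so that the following hold for every positive network given by tables.

(L1) For each node v and each W ∈ 𝒲(e_v), some assumable hypothesis $h_{v,W}$ belongs to S_x exactly when x_v ∈ W.

(L2) The offset is a sum ΣK_v, where each function K_v + e_v is a nonnegative linear combination of the indicator functions of the sets in 𝒲(e_v).

Hypotheses may be shared between nodes. Neither the rules nor the running time is restricted. The vertex cover construction obtained from [15] is local. So is Algorithm 1, by (7): its sets are {y : y_i = 1} and the proper initial segments of the list in step (iii).

A *parity node* is an observed node with k unobserved binary parents, whose observed value has probability 1/4 when |y| is even and 1/2 when |y| is odd. Its energy e is 1 in the first case and 0 in the second. A *parity network* consists of uniform binary roots and parity nodes.

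**Lemma 10.** *Let k ≥ 26 be even, and let e be the energy of a parity node. Suppose that*

$$K'+e=\sum_{W\in\mathcal W}\lambda_W1_W,\qquad \lambda_W\ge0,\qquad K'<k-1. \tag{10}$$

*Let Γ consist of the nonempty sets among the complements {0,1}ᵏ ∖ W, for W ∈ 𝒲. Then none of the operations constant 0, constant 1, ∨, ∧ and ternary majority, applied bitwise, preserves all the relations in Γ.*

**Proof.** If every relation in Γ contains **0**, then each indicator 1_W is minimized at **0**, and hence so is e. But e(**0**) = 1. The same argument applies to **1**, since k is even.

Suppose every relation is closed under ∨. Any two distinct strings of weight k − 1 have join **1**. A set W containing **1** therefore contains at least k − 1 of these k strings. Averaging (10) over them gives

$$K'\ge\Bigl(1-\frac1k\Bigr)\sum_{W\ni\mathbf 1}\lambda_W=\Bigl(1-\frac1k\Bigr)(K'+1).$$

So K′ ≥ k − 1, a contradiction. For ∧, use **0** and the strings of weight one.

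Finally, suppose every relation is closed under majority. Each is then the solution set of a 2-CNF formula [17]. Let φ = (1 + √5)/2. We claim that every such solution set U satisfies

$$\Bigl|\sum_{y\in U}(-1)^{|y|}\Bigr|\le\varphi^k. \tag{11}$$

We use induction on the number k of variables. The claim is clear for k ≤ 1. For k ≥ 2, delete the tautological clauses. The sum is zero if there is an empty clause or no clause. A unit clause fixes one variable, and induction applies. A clause on two variables splits U into the part where its first literal is true and the part where the first is false and the second true. These contribute at most $\varphi^{k-1}+\varphi^{k-2}=\varphi^k$. This proves (11).

The signed sum over the whole cube is zero, so (11) also holds for each W. Each nonempty W contains all strings that violate some clause on at most two variables, so |W| ≥ 2ᵏ⁻². Summing (10) over the cube now gives $\sum_{W\ne\emptyset}\lambda_W\le4K'+2$. Summing it with signs $(-1)^{|y|}$ gives

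$$2^{k-1}\le\varphi^k(4K'+2).$$

Hence (2/φ)ᵏ ≤ 8K′ + 4 < 8k − 4. This is false at k = 26, where the left side exceeds 247 and 8k − 4 = 204. It stays false afterwards, since the left side increases by more than 8 at each step. □

We use the following result of Cavalar and Oliveira [5, Theorem 1.5], which builds on [9].

> Let Γ be a finite set of nonempty Boolean relations. Suppose that none of the five operations in Lemma 10 preserves all of Γ. Encode a constraint satisfaction instance on n variables by one bit for each relation of Γ and each tuple of variables of the appropriate length, repetitions allowed. Then, for some ε > 0, monotone circuits deciding unsatisfiability have size $2^{\Omega(n^\varepsilon)}$.

Their hypothesis is that the polymorphisms of Γ lie in the clone L₃ of self-dual affine functions. By Post's classification [14], this holds for every clone containing none of the five operations.

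**Theorem 11.** *Let k ≥ 26 be even. Every local exact transformation whose output has polynomial size has offset at least (k − 1)Δ on every parity network. The offset of Algorithm 1 on these networks is exactly (k − 1)Δ.*

**Proof.** In a parity network, Δ is the number of parity nodes. Algorithm 1 has K_v = 0 at the roots and K_v = k − e(**1**) = k − 1 at the parity nodes.

Suppose some local exact transformation has a smaller offset on some parity network. By (L2), K_v ≥ 0 at the roots. So K_v < k − 1 at some parity node, and Lemma 10 applies to the fixed family 𝒲(e). Let Γ be the resulting set of relations.

Let B_n be the parity network with roots (i, j), for 1 ≤ i ≤ n and 1 ≤ j ≤ 2k − 1, and with one parity node for each ordered k-tuple of distinct roots. Its size is polynomial in n. Call (i, j) a *copy* of i. Let N be the size of the system produced for B_n.

Take an instance J over Γ on the variables 1, …, n. Consider each constraint of J, with relation U and tuple (i₁, …, i_k), and each parity node v whose parents are copies of i₁, …, i_k in this order. For every such pair, *withhold* the hypothesis $h_{v,W}$, where W is the complement of U. Let T be the set of assumable hypotheses that are not withheld.

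The set T is a proof exactly when it contains some S_x. By (L1), this happens exactly when some x satisfies x_v ∈ U for all the pairs just described. We claim that this is equivalent to the satisfiability of J.

- A solution of J gives such an x by assigning to all copies of i the value of i.
- Conversely, given such an x, assign to each i the majority value of its copies. At least k copies have this value. So for each constraint we can choose distinct copies of i₁, …, i_k that all carry the majority values. The parity node on these copies shows that the constraint is satisfied.

Forward chaining ends within N rounds, so a monotone circuit of size O(N²) decides whether a set is a proof. Exchanging ∧ with ∨, and 0 with 1, gives a monotone circuit that decides from the withheld hypotheses whether T is *not* a proof. Whether a hypothesis is withheld is a disjunction of bits of J. Unsatisfiability therefore has monotone circuits of size $O(N^2)+n^{O(1)}$.

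By Lemma 10 and the quoted result, $N=2^{\Omega(n^\varepsilon)}$. This contradicts the polynomial bound on the output size. □

For comparison, the vertex cover construction has offset at least (2ᵏ⁻¹ − 1)Δ on parity networks.

For nonlocal transformations we obtain an implication rather than an unconditional bound. Consider networks with n uniform binary roots and one observed circuit node. On these, Algorithm 1 has offset at most nΔ. The proof below adapts the branching scheme of Karger and Stein [10].

**Theorem 12.** *Let κ = κ(n) be an integer between 1 and n, computable in polynomial time. Suppose an exact transformation has rational costs and offset at most κΔ on these networks, and that both the system and the map x ↦ S_x are computable in polynomial time. Then satisfiability of circuits with n inputs and size s can be decided, with bounded one-sided error, in expected time*

$$2^{\,n-n/(\kappa+1)}(n+s)^{O(1)}.$$

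*In particular, κ = o(n/log n) would beat exhaustive search on circuits of polynomial size by a superpolynomial factor.*

**Proof.** Given a circuit C, let the observed node have probability 1/2 if C(x) = 1 and 1/4 otherwise. Then Δ = 1 and Φ = 1 − C. Construct the system and compute its offset K from any one S_x. Add a new goal of cost κ − K that occurs in no rule. There are now 2ⁿ irredundant proofs. The *cheap* ones cost κ and correspond to the satisfying assignments. The *expensive* ones cost κ + 1.

Label a complete binary tree of depth d = 2κn by random sets. The root receives all assumable hypotheses. Each child keeps each member h of its parent's set independently, with probability $2^{-c(h)/\kappa}$.

Explore the tree from the root, generating sets only when they are visited. If the current set is not a proof, backtrack. Otherwise delete hypotheses one at a time to obtain an irredundant proof. Accept if it is cheap. If it is expensive, go on to the children of the current node, if any. An unsatisfiable circuit is never accepted.

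A node at depth i contains a given expensive proof with probability $2^{-i(1+1/\kappa)}$. The expected number of nodes at depth i that contain some expensive proof is therefore at most

$$\min\{2^i,\,2^{n-i/\kappa}\}\le2^{\,n-n/(\kappa+1)}. \tag{12}$$

Only such nodes have their children visited. This bounds the expected time of one exploration.

Suppose a cheap proof exists, and fix one. It passes from a node to each child with probability 1/2. Let q_i be the probability that it is contained in some node at depth i. Then q₀ = 1 and $q_{i+1}=q_i-q_i^2/4$, so q_i ≥ 1/(i + 1) by induction. By the left side of (12), the probability that some leaf contains an expensive proof is at most 2⁻ⁿ.

With probability at least 1/(d + 1) − 2⁻ⁿ, some leaf thus contains a cheap proof and no expensive one. All its ancestors are proofs, so the exploration accepts at that leaf or earlier. For large n, repeating O(d) times gives constant success probability. Since d ≤ 2n², computing the sampling probabilities to polynomially many bits affects these estimates negligibly. □

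## 4. Concluding remark

Cost-based abduction has neither negation nor integrity constraints, yet its irredundant proofs can reproduce the whole ranking of the assignments of a belief network, and for tables this takes only linear time. Theorem 11 shows that, among local exact transformations of polynomial size, the worst-case offset lies between (k − 1)Δ and kΔ for even k ≥ 26. We do not know whether nonlocal transformations can do better. We have also not studied the strength of the linear programming relaxation [16] of the systems constructed here.
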